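# Learning General Distributions from Samples and Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample may come with a label telling whether its likelihood exceeds that of another sample (a preference) or a threshold (a quality). Such labels are known to accelerate estimation in some parametric families. We determine their value in total variation for nonparametric and arbitrary finite classes, under Bradley–Terry noise of temperature $\tau\in[0,1]$. For $\beta$-Hölder densities in dimension $d$, deterministic preferences give exactly the minimax rate of sample-only estimation in dimension $\max\{1,d-\beta\}$. When $d\ge3$ or $\beta\ge4$, we obtain the rate at every temperature, without logarithmic losses. It need not be monotone in the noise: for $d\le2$ and $\beta\ge4$, the best temperature is positive and divides the dimension by three. For arbitrary classes of $e^D$ densities, we find the worst-case rate up to one logarithmic factor. If the log-densities are bounded and $n\ge D^3$, exact preferences leave this rate at $(D/n)^{1/2}$, whereas noisy ones achieve $(\sqrt D/n)^{1/2}$. We also find the minimax rates for qualities.

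## 1 Introduction

Feedback on samples can make a distribution easier to learn. Jourdan et al. (2025) showed this for preferences, and Jourdan and Flammarion (2026) for qualities. In both cases, deterministic labels improve the parametric rate from $n^{-1/2}$ to $n^{-1}$. These results concern finite-dimensional models in which the labels alone identify the parameter, up to finitely many candidates. The second paper asks how the gain degrades with noise, and when one kind of feedback is better than the other.

In a rich class, this identifiability fails. Deterministic preferences cannot distinguish a density from an increasing transformation of it, so samples and labels must share the work. The labels locate the level sets of the density. It remains to assign a height to each level set, a one-dimensional task that we call *calibration*. We find the cost of both tasks. For log-likelihood rewards, this answers the two questions above in the minimax sense, with no identifiability or margin assumption.

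**Monotone Example.** Let $p$ be increasing on $[0,1]$. A deterministic preference only repeats which sample is larger, so it is useless. At temperature $\tau$, the label is sometimes wrong for samples at distance about $\tau$, and the frequency of these errors measures the slope of $\log p$. Noisy labels thus contain information that exact labels lack. This does not contradict data processing, because the error probability depends on the unknown density.

### 1.1 Contributions

1. We find minimax rates for Hölder and log-concave densities under both kinds of feedback (Theorem 1). The key step shows that the densities compatible with the preferences have no more entropy than their restrictions to a line segment (Theorem 3).
2. We prove that noise can improve the minimax rate by a power of $n$, and we find the optimal temperature (Theorems 1 and 4).
3. We convert label accuracy into total variation accuracy for any pair of densities (Theorem 6). This gives the worst-case rates over all finite classes (Theorem 5).

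### 1.2 Related Work

**Feedback on Likelihoods.** Our preference model is that of Jourdan et al. (2025), with a temperature added. Our quality model extends that of Jourdan and Flammarion (2026) by letting the threshold vary. Like them, we localize with labels and resolve the remaining ambiguity with samples. Their ambiguity is finite, while ours is infinite-dimensional. Mikkola et al. (2026) give algorithms for learning a density from comparisons of points drawn from another distribution.

**Ranking and Calibration.** The closest nonparametric result is due to Xu et al. (2020). They study regression with smoothness at most one, given a ranking of the design and some responses. They bound the bias of isotonic regression by the square root of a Kendall distance, and use monotone alternatives in their lower bound. We adapt both ideas. Here each sample enters a single comparison, there are no responses, and smoothness must be exploited to beat the isotonic rate $n^{-1/3}$. Calibrating a score goes back at least to Zadrozny and Elkan (2001); see also Narasimhan and Agarwal (2013). For monotone densities and reconstruction from level sets, see Birgé (1987) and Polonik (1998). Our rate for deterministic qualities is the analogue of the rate for boundary fragments (Korostelev and Tsybakov, 1993).

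**Informative Noise.** It is known that noise can restore identifiability in one-bit problems (Davenport et al., 2014) and in reward learning (Skalse et al., 2023). In our setting the samples already identify the density, and noise improves the minimax exponent. Hsu and Mazumdar (2024) determine the effect of temperature in Gaussian logistic regression.

## 2 Problem statement

**Density Estimation.** Let $\mathcal F$ be a known class of densities with respect to a known $\sigma$-finite measure. The unknown $p\in\mathcal F$ has law $P$ and log-density $a=\log p$. The loss is $\|\hat p-p\|_1$.

**Feedback.** Fix a known $\tau\in[0,1]$. Let $S(u)=(1+e^{-u/\tau})^{-1}$ for $\tau>0$, and $S(u)=(1+\operatorname{sign}u)/2$ for $\tau=0$. Labels take values in $\{0,1\}$.

- A *preference* observation is $(X,Y,Z)$, where $X,Y\sim p$ are independent and $\mathbb P(Z=1\mid X,Y)=S(a(X)-a(Y))$.
- A *quality* observation is $(X,T,Z)$, where $X\sim p$ and $\mathbb P(Z=1\mid X,T)=S(a(X)-T)$. The threshold $T$ is independent of $X$, and the learner chooses its law.

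We write $\mathsf P_p$ for the law of one observation. The minimax risks from $n$ independent observations are $\mathcal R_n^{\rm pref}(\mathcal F)$ and $\mathcal R_n^{\rm qual}(\mathcal F)$.

**Smooth Classes.** Fix $R>0$ and $\beta\ge1$, and let $k$ be the largest integer strictly below $\beta$. The class $\mathcal H_\beta$ contains the densities on $[0,1]^d$ whose logarithm has derivatives of order at most $k$ bounded by $R$, those of order $k$ being $(\beta-k)$-Hölder with constant $R$. The class $\mathcal L$ contains the densities on $[0,1]^d$ whose logarithm is concave and $R$-Lipschitz. For $\mathcal L$ we set $\beta=2$. Both classes have sample-only rate $n^{-\beta/(2\beta+d)}$.

**Notation.** We write $\Delta f(x,y)=f(x)-f(y)$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and we set $1/0=\infty$. Implicit constants never depend on $n$ or $\tau$. They may depend on the smoothness parameters, $d$ and $R$ in Section 3, and they are universal in Section 4. Our estimators use up to three independent batches of size $n$, which affects only constants.

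**Outline.** Section 3 treats smooth densities, Section 4 arbitrary classes, and Section 5 lower bounds. The proofs are in the appendices.

## 3 Estimators for smooth densities

The costs of locating and of calibrating the level sets are
$$
\varepsilon_n^{\rm lev}=n^{-\frac{\beta}{\beta+d}}+\Big(\frac{\tau}{n}\Big)^{\frac{\beta}{2\beta+d}},
\qquad
\varepsilon_n^{\rm cal}=\min\Big\{n^{-\frac{\beta}{2\beta+1}},\ \tau^{-1/4}n^{-1/2}\Big\}.
$$

**Theorem 1.** *Let $\mathcal F$ be $\mathcal H_\beta$ or $\mathcal L$. For every $\tau\in[0,1]$, we have $\mathcal R_n^{\rm qual}(\mathcal F)\asymp\varepsilon_n^{\rm lev}$. Moreover,*
$$
\mathcal R_n^{\rm pref}(\mathcal F)\asymp\varepsilon_n^{\rm lev}+\varepsilon_n^{\rm cal}
$$
*whenever one of the following holds: (i) $\tau\le n^{-2/(2\beta+1)}$; (ii) $d\ge3$; (iii) $\mathcal F=\mathcal H_\beta$ and $\beta\ge4$.*

**Effective Dimension.** Writing each rate as $n^{-\beta/(2\beta+d_{\rm eff})}$ gives the following.

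| Observations | $d_{\rm eff}$ |
|---|---|
| Samples only, or either feedback at $\tau=1$ | $d$ |
| Deterministic preferences | $\max\{1,d-\beta\}$ |
| Preferences at the best temperature, under (ii) or (iii) | $\max\{\min\{1,d/3\},d-\beta\}$ |
| Deterministic qualities | $d-\beta$ |

**Qualities versus Preferences.** Known thresholds remove the calibration term. For deterministic labels, the two kinds of feedback have the same rate if and only if $d\ge\beta+1$.

**Deterministic versus Noisy Preferences.** For $d\ge3$, noise never improves the rate. For $d\le2$ and $\beta\ge4$, the temperature $\tau=n^{-2d/(6\beta+d)}$ gives the rate $n^{-3\beta/(6\beta+d)}$. No estimator using exact preferences attains it.

### 3.1 Reduction to One Dimension

Let $\mathcal A=\{\log q:q\in\mathcal F\}$ be a class of functions on $[0,1]^d$.

**Assumption 1.** The functions in $\mathcal A$ are bounded by $R$ and are $R$-Lipschitz. For each $\eta\in(0,1]$, there is a sup-norm $\eta$-net $\mathcal N_\eta\subseteq\mathcal A$ with $\log|\mathcal N_\eta|\le R\eta^{-\alpha}$, where $\alpha>0$.

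**Assumption 2.** For all $y,y'\in[0,1]^d$ and $\eta\in(0,1]$, the functions $z\mapsto b((1-z)y+zy')$ on $[0,1]$, for $b\in\mathcal A$, have a sup-norm $\eta$-net of log-size at most $R\eta^{-\gamma}$, where $0<\gamma\le\alpha$.

**Feasible Sets.** Near a flat density, arbitrarily small perturbations can reverse every deterministic preference. Exact consistency is therefore too much to ask of a net. We use tolerant tests in the spirit of Birgé (2006). Let $\psi(w)=\min\{1,w/\tau\}$ for $w>0$, and $\psi(w)=0$ for $w\le0$. For $b,c\in\mathcal N_\eta$, define
$$
e_{bc}=1+\lambda_{bc}\big(S(\Delta b-2\eta)-Z\big),\qquad
\lambda_{bc}=\tfrac1{12}\psi(\Delta b-\Delta c-4\eta).
$$
We say that $b$ *survives* if $\prod_{i\le n}e_{bc}(X_i,Y_i,Z_i)\le n^2|\mathcal N_\eta|$ for all $c\in\mathcal N_\eta$. Let $\mathcal C(\eta)$ be the set of elements of $\mathcal A$ within sup-distance $\eta$ of a survivor.

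**Lemma 2.** *With probability at least $1-2n^{-2}$, we have $a\in\mathcal C(\eta)$, and every $b\in\mathcal C(\eta)$ satisfies*
$$
\iint\big(S(\Delta b-8\eta)-S(\Delta a)\big)_+^2\,dP\,dP\le\frac{48\log(n^2|\mathcal N_\eta|)}{n}.
$$

Our estimator intersects these sets over several values of $\eta$, takes an $L^1$ net of the intersection, and selects from that net using fresh samples.

**Theorem 3.** *Under Assumptions 1 and 2, for every $\tau\in[0,1]$,*
$$
\mathcal R_n^{\rm pref}(\mathcal F)\lesssim n^{-\frac1{1+\alpha}}+(\tau/n)^{\frac1{2+\alpha}}+n^{-\frac1{2+\gamma}}.
$$

**Proof Intuition.** Draw a random segment from a region of low density to a region of high density. A feasible function orders points almost as $a$ does. Its value at a typical point can therefore be read from its values on the segment. Hence the feasible set has one-dimensional entropy. Points of extreme density rarely meet a comparable partner, and we treat them with coarser nets.

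### 3.2 Calibration by Noise

For $\tau>0$, we cut a pilot log-density into bins of width $\tau$. Preferences between adjacent bins estimate the difference of their heights. We add these differences within blocks of about $\tau^{-1/2}$ bins, and use sample counts only for the mass of each block.

**Theorem 4.** *Suppose that Assumption 1 holds, and that a sample-only estimator satisfies $\|\tilde a-a\|_\infty\le r$ with probability at least $1-1/n$ for every $p\in\mathcal F$. If $0<r\le\tau$, then*
$$
\mathcal R_n^{\rm pref}(\mathcal F)\lesssim(\tau/n)^{\frac1{2+\alpha}}+\tau^{-1/4}n^{-1/2}+r^2\tau^{-3/2}.
$$

## 4 Estimators for arbitrary classes

We now drop all geometry. A class has *range* $L$ if some interval $J$ of length $L$ contains $\log p(X)$, $P$-almost surely, for every $p\in\mathcal F$. Let $\mathcal R_n(D,L)$ be the supremum of the minimax risk over all sample spaces and all classes of range $L$ with $\log|\mathcal F|\le D$.

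**Theorem 5.** *Let $2\le D\le n$, $L\ge1$, $\tau\in[0,1]$ and $\kappa=D/n$. Define*
$$
\Psi(t)=\min\Big\{\sqrt\kappa,\ \ L^{1/3}\kappa^{2/3}+\sqrt{L\tau\kappa}+\min\big\{(L/n)^{1/3},\sqrt{L/(nt)}\big\}\Big\}.
$$
*Then, reading $\tau\log(e/\tau)$ as $0$ at $\tau=0$,*
$$
\Psi\big(\tau\log(e/\tau)\big)\lesssim\mathcal R_n^{\rm pref}(D,L)\lesssim\Psi(\tau),
\qquad
\mathcal R_n^{\rm qual}(D,L)\asymp\min\big\{\sqrt\kappa,\ L\kappa+\sqrt{L\tau\kappa}\big\}.
$$

For $L=1$, the rate under deterministic preferences is thus
$$
\min\big\{(D/n)^{1/2},\ (D/n)^{2/3}+n^{-1/3}\big\}.
$$
If $n\ge D^3$, the rate is $(D/n)^{1/2}$ both at $\tau=0$ and at $\tau=1$. At $\tau=D^{-1/2}$ it is $(\sqrt D/n)^{1/2}$.

### 4.1 Recalibration

Let $q$ be a pilot density with law $Q$, and let $1\le L\le n$. Set $s=\max\{\tau,(L/n)^{1/3}\}$ and $K=\lceil L/s\rceil$. Cut the real line at $s\mathbb Z$ and at the $j/K$-quantiles of $\log q(X)$ under $Q$, for $0<j<K$. The *cells* are the preimages under $\log q$ of the cut points and of the open intervals between them. With $\hat P$ the empirical law of $n$ fresh samples, define
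$$
\hat p=\sum_{B:\,Q(B)>0}\frac{\hat P(B)}{Q(B)}\,q\,\mathbf 1_B .
$$

**Theorem 6.** *Let $p,q$ be any densities with $H^2(\mathsf P_p,\mathsf P_q)\le\kappa$, where $\kappa>0$. Let $J$ be an interval of length $L\ge1$.*

*(a) For preferences and $L\le n$,*
$$
\mathbb E\|\hat p-p\|_1\lesssim P(\log p\notin J)+L^{1/3}\kappa^{2/3}+\sqrt{L\tau\kappa}+\sqrt{L/(ns)}.
$$

*(b) For qualities, let $T$ be uniform on the $1$-neighborhood of $J$. If $\log p$ and $\log q$ lie in $J$ on their supports, then $\|p-q\|_1\lesssim L\kappa+\sqrt{L\tau\kappa}$.*

Theorem 6 plays the role of the error-to-parameter conversion that Jourdan and Flammarion (2026) assume and then verify family by family. It applies to any pilot, however it was trained.

## 5 Minimax lower bounds

**Theorem 7.** *The lower bounds of Theorems 1 and 5 hold for every $\tau\in[0,1]$, without conditions (i)–(iii). If qualities must use one constant threshold, the worst-case risk in Theorem 5 is of order $\sqrt{D/n}$.*

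**Lower-bound Intuition.** Bumps of height $w$ on a sloping density give squared Hellinger distance of order $\min\{w,w^2/\tau\}$, which yields $\varepsilon_n^{\rm lev}$. Perturbations that preserve the level sets affect preferences only through their noise, which yields $\varepsilon_n^{\rm cal}$. The exponent $2/3$ arises from a band of likelihood values of small mass $m$, since a pair falls in that band only with probability $m^2$.

## 6 Conclusion

The benefit of likelihood feedback extends well beyond parametric models. Preferences leave a one-dimensional calibration problem, which known thresholds remove and noise can make easier.

Two gaps remain. For $d\le2$ and $\tau>n^{-2/(2\beta+1)}$, we have not matched the preference lower bound over the whole range when $\beta<4$, which includes $\mathcal L$. Theorem 5 leaves a factor $\sqrt{\log(e/\tau)}$ in one term. Our estimators also need the temperature, and those based on nets are not computationally efficient.

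## References

- L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.*, 1987.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Inf. Inference*, 2014.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*, 2024.
- M. Jourdan and N. Flammarion. Learning distributions from samples and qualities. arXiv:2610.17956, 2026.
- M. Jourdan, G. Yüce and N. Flammarion. Learning parametric distributions from samples and preferences. *ICML*, 2025.
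- A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.
- P. Mikkola, L. Acerbi and A. Klami. Score-based density estimation from pairwise comparisons. *ICLR*, 2026.
- H. Narasimhan and S. Agarwal. On the relationship between binary classification, bipartite ranking, and binary class probability estimation. *NeurIPS*, 2013.
- W. Polonik. The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist.*, 1998.
- J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate and A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. *ICML*, 2023.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Xu, S. Balakrishnan, A. Singh and A. Dubrawski. Regression with comparisons: escaping the curse of dimensionality with ordinal information. *JMLR*, 2020.
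- B. Zadrozny and C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*, 2001.

## A Preliminaries

We use four standard results.

**(T1)** Given $N$ densities $q_j$ and $n$ samples from $p$, the minimum distance estimator satisfies $\mathbb E\|\hat p-p\|_1\le3\min_j\|q_j-p\|_1+C\sqrt{\log(2N)/n}$ (Devroye and Lugosi, 2001, Chapter 6).

**(T2)** Given $N$ laws $\mathsf P_j$ and $n$ observations from any law $\mathsf P$, one can select $\hat\jmath$ with $\mathbb EH^2(\mathsf P,\mathsf P_{\hat\jmath})\lesssim\min_jH^2(\mathsf P,\mathsf P_j)+\log(2N)/n$ (Birgé, 2006).

**(T3)** A $\beta$-Hölder ball on $[0,1]^d$ has sup-norm entropy $O(\eta^{-d/\beta})$ (Kolmogorov and Tikhomirov, 1959). Uniformly bounded and Lipschitz concave functions have entropy $O(\eta^{-d/2})$ (Bronshtein, 1976).

**(T4)** Let $p_\xi=p_0+\sum_{j\le M}\xi_jf_j$, for $\xi\in\{\pm1\}^M$, be densities, where the $f_j$ have disjoint supports and equal $L^1$ norms. Let $\xi^j$ be $\xi$ with coordinate $j$ flipped. If
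$$
\Sigma:=\max_\xi\sum_jH^2(\mathsf P_{p_\xi},\mathsf P_{p_{\xi^j}})\le\frac M{4n},
$$
then the minimax risk is at least $\frac12\sum_j\|f_j\|_1$. This is Assouad's lemma in averaged form (Tsybakov, 2009, Chapter 2), combined with $\mathrm{TV}(\mathsf P^{\otimes n},\mathsf Q^{\otimes n})\le\sqrt{nH^2(\mathsf P,\mathsf Q)}$ and Jensen's inequality.

**The Link Function.** For $w\ge0$, let $\omega(w)=(w+\tau)\psi(w)^2$. Considering $w\ge\tau$ and $w<\tau$ separately gives
$$
\omega(w)\le2\min\{w,w^2/\tau\},\qquad w\le\omega(w)+\sqrt{\tau\omega(w)}.\tag{1}
$$
Let $\Gamma(u,v)$ be the squared Hellinger distance between the Bernoulli laws with means $S(u)$ and $S(v)$.

**Lemma 8.** *Let $w=v-u>0$.*

*(a) If $[u,v]$ meets $[-\tau,\tau]$, then $S(v)-S(u)\ge\psi(w)/10$.*

*(b) $\frac12S(u)(1-S(u))\psi(w)\le S(v)-S(u)\le\psi(w)$.*

*(c) $(S(v)-S(u))^2\le\Gamma(u,v)\le4\psi(w)^2e^{-\operatorname{dist}(0,[u,v])/\tau}$. At $\tau=0$, the exponential is the indicator of $0\in[u,v]$.*

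*Proof.* The case $\tau=0$ is immediate, so let $\tau>0$. For (a), the set $[u,v]\cap[-2\tau,2\tau]$ has length at least $\min\{w,\tau\}$, and $S'\ge1/(10\tau)$ on it. For (b), integrate $e^{-t/\tau}S'(u)\le S'(u+t)\le1/\tau$ over $t\in[0,w]$, using $\tau S'=S(1-S)$. The first inequality in (c) is $\mathrm{TV}\le H$. The second holds because the curve $t\mapsto(\sqrt{S(t)},\sqrt{1-S(t)})$ has speed at most $e^{-|t|/(2\tau)}/(2\tau)$. ∎

Integrating (c) gives
$$
\int_{\mathbb R}\ \sup_{v:\,|v-u|\le w}\Gamma(u,v)\,du\le8\omega(w).\tag{2}
$$

**Hellinger Distances.** Let $\mathsf P_p^0$ be the law of the unlabeled part of an observation. Let $\Gamma$ denote the squared Hellinger distance between the conditional label laws under $p$ and $q$. Data processing and the triangle inequality give
$$
\Big|H(\mathsf P_p,\mathsf P_q)-(\mathbb E_q\Gamma)^{1/2}\Big|\le H(\mathsf P_p^0,\mathsf P_q^0)\le H(\mathsf P_p,\mathsf P_q).\tag{3}
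$$
Also $H^2(p,q)\le H^2(\mathsf P^0_p,\mathsf P^0_q)\le2H^2(p,q)$. Finally, wherever $|\log p-\log q|>r$, with $r\in(0,1]$,
$$
|p-q|\le\frac5r(\sqrt p-\sqrt q)^2,\qquad\max\{p,q\}\le\frac7{r^2}(\sqrt p-\sqrt q)^2.\tag{4}
$$
Indeed, $\coth(r/4)\le5/r$ and $(1-e^{-r/2})^{-2}\le7/r^2$.

## B Proofs of Section 3

### B.1 Proof of Lemma 2

Fix $c^\star\in\mathcal N_\eta$ within $\eta$ of $a$. Since $S(\Delta c^\star-2\eta)\le S(\Delta a)$, we have $\mathbb Ee_{c^\star c}\le1$ for every $c$. By Markov's inequality and a union bound, $c^\star$ survives with probability at least $1-n^{-2}$.

Now fix $b\in\mathcal N_\eta$. Write $\lambda=\lambda_{bc^\star}$, $s=S(\Delta a)$ and $g=S(\Delta b-2\eta)-s$. We have
$$
\Delta b-\Delta a-6\eta\le\Delta b-\Delta c^\star-4\eta\le\Delta b-\Delta a-2\eta.
$$
Where $\lambda>0$, the right inequality and Lemma 8(b) give $g\ge0$ and $\lambda s(1-s)\le g/6$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
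$$
\mathbb E[e_{bc^\star}^{-1}\mid X,Y]\le1-\lambda g+2\lambda^2\big(g^2+s(1-s)\big)\le1-\lambda g/2.
$$

Let $\phi=(S(\Delta b-6\eta)-s)_+$. Where $\phi>0$, we have $g\ge\phi$, and the left inequality and Lemma 8(b) give $12\lambda\ge\phi$. Hence $\mathbb Ee_{bc^\star}^{-1}\le\exp(-\mathbb E\phi^2/24)$. By Markov's inequality, $b$ survives with probability at most $n^2|\mathcal N_\eta|\exp(-n\mathbb E\phi^2/24)$.

By a union bound, with probability at least $1-n^{-2}$, every survivor has $\mathbb E\phi^2\le48\log(n^2|\mathcal N_\eta|)/n$. Passing from a survivor to an element of $\mathcal C(\eta)$ changes $\Delta b$ by at most $2\eta$. ∎

### B.2 Proof of Theorem 3

**Scales.** Let $\varepsilon$ be the right-hand side of the claimed bound. We may assume $\varepsilon\le1/2$. Let $m$ range over $\{1/2,1/4,\dots\}\cap[\varepsilon,1]$, and set
$$
\theta=1-\frac{\gamma}{2\alpha},\qquad\eta_m=\varepsilon m^{-\theta},\qquad\kappa_m=\frac{\eta_m^{-\alpha}}n.
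$$
The inequality $\kappa_m/m\le\varepsilon m^{\gamma/2}$ holds at $m=1$ because $1/n\le\varepsilon^{1+\alpha}$, and at $m=\varepsilon$ because $1/n\le\varepsilon^{2+\gamma}$. Both sides are monomials in $m$, so it holds in between. Also $\tau\kappa_m\le\varepsilon^2m^{\theta\alpha}$. Summing geometric series gives
$$
\sum_m\Big(m\eta_m+\frac{\kappa_m}m+\sqrt{\tau\kappa_m}\Big)\lesssim\varepsilon,\qquad\sum_m\eta_m^{-\gamma}\lesssim\varepsilon^{-\gamma}.\tag{5}
$$

Let $\mathcal C=\bigcap_m\mathcal C(\eta_m)$ and $\phi_{m,b}=(S(\Delta b-8\eta_m)-S(\Delta a))_+$. We have $\eta_m^{-\alpha}\ge\varepsilon^{-\gamma/2}\gtrsim\log n$ and $p\ge e^{-R}$. By Lemma 2, with probability $1-O(1/n)$, we have $a\in\mathcal C$ and
$$
\iint\phi_{m,b}^2\,dx\,dy\lesssim\kappa_m\quad\text{for all $m$ and all }b\in\mathcal C.\tag{6}
$$
Fix data for which this holds. We bound the packing number of $\mathcal C$.

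**Random Segments.** Order the cube lexicographically by $(a(x),x_1)$, and let $U(x)$ be the volume of the points preceding $x$. Ties have zero volume, so $U$ is uniform under Lebesgue measure. Moreover, $U(x)<U(y)$ implies $a(x)\le a(y)$. The band
$$
A_m=\{m/2<\min\{U,1-U\}\le m\}
$$
has volume $m$. The bands cover the cube up to volume $2\varepsilon$.

Draw $y_m^-$ uniformly in $\{U\le m/2\}$ and, independently, $y_m^+$ uniformly in $\{U\ge1-m/2\}$. Let $\ell_m(z)=(1-z)y_m^-+zy_m^+$. These segments are used only in the analysis. Conditioning on the endpoint with the smaller coefficient shows that $\ell_m(z)$ has density at most $2^{d+1}/m$, for every $z\in[0,1]$.

Let $\pi$ be Lebesgue measure on $[0,1]$ plus unit masses at $0$ and $1$. Define
$$
W_{m,b}(x)=\int\Big(\phi_{m,b}(x,\ell_m(z))^2+\phi_{m,b}(\ell_m(z),x)^2\Big)\,\pi(dz),\qquad I_m(b)=\int W_{m,b}(x)\,dx.
$$
By (6), $\mathbb EI_m(b)\lesssim\kappa_m/m$. Set $\operatorname{cost}(b)=\sum_m\big(I_m(b)+\sqrt{\tau mI_m(b)}\big)$. Jensen's inequality and (5) give
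$$
\mathbb E\operatorname{cost}(b)\le C_0\varepsilon\quad\text{for every }b\in\mathcal C.\tag{7}
$$

**Reading Values from a Segment.** Suppose that $|b-b'|\le\eta_m$ on $\ell_m$. Let $x\in A_m$ and $w=(|b(x)-b'(x)|-17\eta_m)_+$. We claim that
$$
\omega(w)\lesssim W_{m,b}(x)+W_{m,b'}(x).\tag{8}
$$
We may assume $w>0$ and $b'(x)>b(x)$. Put
$$
t(z)=b(x)-b(\ell_m(z))+8\eta_m,\qquad s(z)=S\big(a(x)-a(\ell_m(z))\big).
$$
Then $s(0)\ge1/2\ge s(1)$, and $b'(x)-b'(\ell_m(z))-8\eta_m\ge t(z)+w$. Using $S(-u)=1-S(u)$, we get
$$
\phi_{m,b}(\ell_m(z),x)\ge s(z)-S(t(z)),\qquad
\phi_{m,b'}(x,\ell_m(z))\ge S(t(z)+w)-s(z).
$$
There are three cases, and each uses Lemma 8(a).

- If $t(0)\le-w/2$, the first quantity at $z=0$ is at least $S(0)-S(-w/2)\ge\psi(w)/20$.
- If $t(1)\ge-w/2$, the second quantity at $z=1$ is at least $S(w/2)-S(0)\ge\psi(w)/20$.
- Otherwise $t(z_0)=-w/2$ for some $z_0$. Since $t$ is Lipschitz and $w+\tau\lesssim1$, the interval $[t(z),t(z)+w]$ meets $[-\tau,\tau]$ for a set of $z$ of length $\gtrsim w+\tau$. On that set, the two quantities sum to at least $\psi(w)/10$.

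As $\omega(w)=(w+\tau)\psi(w)^2\lesssim\psi(w)^2$, each case proves (8).

Suppose now that $|b-b'|\le\eta_m$ on $\ell_m$ for every $m$. Integrate the second inequality of (1) over each $A_m$, and apply (8), Cauchy–Schwarz and (5). This gives
$$
\|e^b-e^{b'}\|_1\lesssim\|b-b'\|_1\lesssim\varepsilon+\operatorname{cost}(b)+\operatorname{cost}(b').\tag{9}
$$

**Packing.** Take $N$ elements of $\mathcal C$ whose densities are pairwise more than $C_1\varepsilon$ apart in $L^1$. By (7), for some realization of the segments, at least $N/2$ of them have cost at most $2C_0\varepsilon$.

By Assumption 2 and (5), $\mathcal A$ splits into $\exp(O(\varepsilon^{-\gamma}))$ groups whose members agree within $\eta_m$ on every $\ell_m$. If $C_1$ is a large enough constant, (9) shows that each group contains at most one of those $N/2$ elements. Thus $\log N\lesssim\varepsilon^{-\gamma}$.

A maximal $C_1\varepsilon$-separated subset of $\{e^b:b\in\mathcal C\}$ therefore has log-size $O(\varepsilon^{-\gamma})$, and it contains a density within $C_1\varepsilon$ of $p$. Applying (T1) to a fresh batch gives risk $\lesssim\varepsilon+\sqrt{\varepsilon^{-\gamma}/n}+1/n\lesssim\varepsilon$. ∎

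### B.3 Proof of Theorem 4

Let $\eta=(\tau/n)^{1/(2+\alpha)}$, so that $\eta^{-\alpha}/n=\eta^2/\tau$ and $\eta^{-\alpha}\gtrsim\log n$. Using the first batch, choose $b\in\mathcal C(\eta)$ within $r$ of $\tilde a$. With probability $1-O(1/n)$, such a $b$ exists, it satisfies the bound of Lemma 2, and $\delta=a-b$ has $\|\delta\|_\infty\le2r$. Condition on such a batch, and let $q=e^b$ have law $Q$.

Let $B_i=\{i\tau\le b<(i+1)\tau\}$, $P_i=P(B_i)$ and $Q_i=Q(B_i)$. The bins of positive mass have consecutive indices, and there are $O(1/\tau)$ of them. Let $w_i=\mathbb E_P[\delta\mid B_i]$.

**Within Bins.** On $B_i\times B_i$, both $\Delta a$ and $\Delta b$ lie in $[-5\tau,5\tau]$, where $S'\gtrsim1/\tau$. Lemma 2 and symmetry give
$$
\sum_i\iint_{B_i\times B_i}(|\Delta\delta|-8\eta)_+^2\,dP\,dP\lesssim\tau\eta^2.
$$
Since $\int_{B_i}|\delta-w_i|\,dP\le P_i^{-1}\iint_{B_i\times B_i}|\Delta\delta|\,dP\,dP$, Cauchy–Schwarz within and across bins yields
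$$
\sum_i\int_{B_i}|\delta-w_i|\,dP\lesssim\eta.\tag{10}
$$

**Adjacent Bins.** On $B_{l+1}\times B_l$, let $V=(Z-S(\Delta b))/S'(\Delta b)$. Then $|V|\lesssim\tau$, and Taylor's formula gives $\mathbb E[V\mid X,Y]=\Delta\delta+O(r^2/\tau)$. From the second batch, compute
$$
\hat g_l=\frac1{nQ_lQ_{l+1}}\sum_{j\le n}V_j\,\mathbf 1\{X_j\in B_{l+1},\,Y_j\in B_l\}.
$$
Since $P_l/Q_l=1+O(r)$, we have $\mathbb E\hat g_l=w_{l+1}-w_l+O(r^2/\tau)$. The events for different $l$ are disjoint, so any set $I$ of indices satisfies
$$
\operatorname{Var}\Big(\sum_{l\in I}\hat g_l\Big)\lesssim\frac1n\sum_{l\in I}\frac{\tau^2}{Q_lQ_{l+1}}.\tag{11}
$$

Let $m_l=\min\{\sum_{j\le l}Q_j,\sum_{j\ge l}Q_j\}$. If $Q_l<m_l/2$, every level of $b$ in $(l\tau,(l+1)\tau)$ separates two sets of volume $\gtrsim m_l$. By the relative isoperimetric inequality in the cube, the corresponding perimeter is $\gtrsim m_l^{1-1/d}$. As $b$ is Lipschitz, the coarea formula then gives $Q_l\gtrsim\tau m_l^{1-1/d}$. Hence, in all cases,
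$$
\tau/Q_l\lesssim\tau/m_l+m_l^{1/d-1}.\tag{12}
$$

**Blocks.** Group the bins into $O(\tau^{-1/2})$ blocks of at most $k=\lceil\tau^{-1/2}\rceil$ consecutive bins. In each block, let $i_0$ maximize $m_l$. For $i$ in that block, let $\hat w_i$ be the signed sum of the $\hat g_l$ from $i_0$ to $i$, clipped to $[-4,4]$. The sequence $(m_l)$ is unimodal, so $m_l\ge m_i$ between $i_0$ and $i$. By (11) and (12),
$$
\sum_iQ_i\,\mathbb E|\hat w_i-(w_i-w_{i_0})|\lesssim\frac{kr^2}\tau+\sqrt{\frac kn}\sum_iQ_i\Big(\frac\tau{m_i}+m_i^{1/d-1}\Big).\tag{13}
$$
The last sum is $O(1)$. Indeed, $Q_i\le m_i$, there are $O(1/\tau)$ bins, and $\sum_iQ_im_i^{1/d-1}\le2\int_0^1u^{1/d-1}du$.

Let $f=qe^{\hat w_i}$ on $B_i$. By (10) and (13), multiplying $f$ by $e^{w_{i_0}}$ on each block gives expected $L^1$ error
$$
O\big(\eta+r^2\tau^{-3/2}+\tau^{-1/4}n^{-1/2}\big).
$$
Rescaling $f$ instead to have the true mass on each block at most doubles this error. Our estimator rescales $f$ to the empirical block masses from a third batch, which adds $O(\sqrt{\tau^{-1/2}/n})$. ∎

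### B.4 Upper Bounds in Theorem 1

By (T3) in dimensions $d$ and $1$, both classes satisfy Assumptions 1 and 2 with $\alpha=d/\beta$ and $\gamma=1/\beta$, after enlarging $R$. Theorem 3 gives the bound $\varepsilon_n^{\rm lev}+n^{-\beta/(2\beta+1)}$, which proves case (i).

Now let $\tau>n^{-2/(2\beta+1)}$. If $d\ge3$, then
$$
(\tau/n)^{\frac\beta{2\beta+d}}\ge n^{-\frac\beta{2\beta+1}\cdot\frac{2\beta+3}{2\beta+d}}\ge n^{-\frac\beta{2\beta+1}},
$$
which proves case (ii).

In case (iii) we may take $d\le2$. Project the empirical measure on piecewise polynomials over cubes of side $\asymp(\log n/n)^{1/(2\beta+d)}$. Bernstein's inequality for each coefficient gives the usual sup-norm error $r\asymp(\log n/n)^{\beta/(2\beta+d)}$ with probability at least $1-1/n$. The same rate holds for $\log p$, because $p\ge e^{-R}$. For large $n$, we have $r\le\tau$. Moreover,
$$
r^2\lesssim(\log n/n)^{4/5}\lesssim n^{-7/9}\le n^{-\frac{\beta+3}{2\beta+1}}\le\tau^{5/4}n^{-1/2}.
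$$
The last term of Theorem 4 is therefore dominated by its second term, which proves case (iii).

For qualities, let $\eta=\varepsilon_n^{\rm lev}$, which we may assume is at most $1$. Take $T$ as in Theorem 6(b). By (1)–(3), an $\eta$-net of $\mathcal A$ approximates $\mathsf P_p$ within squared Hellinger distance $O(\min\{\eta,\eta^2/\tau\})$. Also $\eta^{-d/\beta}/n\le\min\{\eta,\eta^2/\tau\}$. Now (T2), Theorem 6(b) and Jensen's inequality give risk $O(\eta)$. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 6

Let $b=\log q$ and $\delta=a-b$. We may assume $\kappa\le1$.

**Localization.** For (a), set $r=(\kappa/L)^{1/3}$, $\zeta=P(a\notin J)$ and $G=\{|\delta|\le r,\ a\in J\}$. Let $\nu$ be the restriction of $Q$ to $G$, and let $\phi=|S(\Delta a)-S(\Delta b)|$. By (3) and Lemma 8(c),
$$
\iint\phi^2\,d\nu\,d\nu\le4\kappa.\tag{14}
$$
Let $w$ equal the $\nu$-mean of $\delta$ on each cell, and $0$ on $\nu$-null cells, so that $|w|\le r$. The linear map $p\mapsto\mathbb E\hat p$ is an $L^1$ contraction that fixes $qe^w$. On $\{|\delta|>r\}$, use $|p-qe^w|\le|p-q|+2rq$ and (4). This gives
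$$
\|\mathbb E\hat p-p\|_1\le2\|p-qe^w\|_1\lesssim\zeta+\frac\kappa r+\int|\delta-w|\,d\nu.\tag{15}
$$
Only $O(L/s)$ cells meet $\{|\delta|\le1,\ a\in J\}$. By (4), the others have total $P$-mass at most $\zeta+7\kappa$. Hence
$$
\mathbb E\|\hat p-\mathbb E\hat p\|_1\lesssim\sqrt{L/(ns)}+\zeta+\kappa.\tag{16}
$$

**Monotone Approximation.** Define
$$
F_t(c)=\nu\{a>t+\tau,\ b\le c\},\qquad\bar F_t(c)=\nu\{a<t,\ b\ge c\},
$$
$$
k_t=\nu^{\otimes2}\{a(x)>t+\tau,\ a(y)<t,\ b(x)\le b(y)\}.
$$
Then $F_t(c)\bar F_t(c)\le k_t$. A pair counted in some $k_t$ has $\tau<\Delta a\le2r$ and $\phi\ge1/5$. Such a pair is counted for a set of $t$ of length at most $2r$, so (14) gives $\int k_t\,dt\lesssim r\kappa$.

Consider the nondecreasing function $g(c)=\inf J+\int_J\mathbf 1\{F_t(c)>\sqrt{k_t}\}\,dt$. On $G$,
$$
a-\tau-g(b)\le\int_J\mathbf 1\{a>t+\tau,\ F_t(b)\le\sqrt{k_t}\}\,dt,
\qquad
g(b)-a\le\int_J\mathbf 1\{a<t,\ F_t(b)>\sqrt{k_t}\}\,dt.
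$$
Both events have $\nu$-mass at most $\sqrt{k_t}$. For the first, this follows from the definition and monotonicity of $F_t$. For the second, $F_t(c)>\sqrt{k_t}$ implies $\bar F_t(c)\le\sqrt{k_t}$.

Clip $g(c)$ to $[c-r,c+r]$. This keeps $g$ nondecreasing and can only bring $g(b)$ closer to $a$ on $G$. With $\rho=(|a-g(b)|-\tau)_+$, we obtain
$$
\int\rho\,d\nu\le2\int_J\sqrt{k_t}\,dt\lesssim\sqrt{Lr\kappa}.\tag{17}
$$

**Within Cells.** For a cell $B$ with $\nu(B)>0$, let $o_B$ be the oscillation of $g(b)$ on $B\cap G$. Then $o_B\le s+2r$, and monotonicity gives $\sum_Bo_B\le L+4r$. For $x,y\in B\cap G$, we have $|\Delta\delta|\le\rho(x)+\rho(y)+o_B+3s$. Therefore
$$
\int|\delta-w|\,d\nu\le2\int\rho\,d\nu+E,\qquad
E=\sum_B\frac1{\nu(B)}\iint_{B\times B}\min\{|\Delta\delta|,o_B+3s\}\,d\nu\,d\nu.
$$

Suppose that $s>\tau$. Every cell has either $o_B=0$ or $\nu(B)\le1/K$. Hence $E\lesssim L/K+s\lesssim s=\sqrt{L/(ns)}$.

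Suppose that $s=\tau$. Then $|\Delta b|\le\tau$ within a cell. By Lemma 8(a), the integrand is at most $(o_B+3\tau)\psi(|\Delta\delta|)\le10(o_B+3\tau)\phi$. Cauchy–Schwarz and (14) give
$$
E\lesssim\Big(\kappa\sum_B(o_B+3\tau)^2\Big)^{1/2}\lesssim\sqrt{L(r+\tau)\kappa},
$$
because $o_B+3\tau\lesssim r+\tau$ and $\sum_B(o_B+3\tau)\lesssim L$.

Since $\kappa/r=\sqrt{Lr\kappa}=L^{1/3}\kappa^{2/3}$, these bounds and (15)–(17) prove (a).

**Qualities.** Fix $x$ with $|\delta(x)|\le1$. The interval between $a(x)-T$ and $b(x)-T$ meets $[-\tau,\tau]$ with probability $(|\delta(x)|+2\tau)/(L+2)$. Lemma 8 and (3) give
$$
\int_{|\delta|\le1}\omega(|\delta|)\,dQ\lesssim L\kappa.
$$
By (1) and Cauchy–Schwarz, the set $\{|\delta|\le1\}$ contributes $O(L\kappa+\sqrt{L\tau\kappa})$ to $\|p-q\|_1$. By (4), its complement contributes at most $5\kappa$. This proves (b). ∎

### C.2 Upper Bounds in Theorem 5

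Apply (T2) to $\{\mathsf P_q:q\in\mathcal F\}$. The resulting pilot has $\mathbb EH^2(\mathsf P_p,\mathsf P_q)\lesssim\kappa$, and hence $\mathbb E\|p-q\|_1\lesssim\sqrt\kappa$. If $L>n$, this is already the claimed bound. Otherwise apply Theorem 6 conditionally on $q$, followed by Jensen's inequality, and use whichever estimator has the smaller bound. ∎

## D Proofs of Section 5

We apply (T4). By (3),
$$
\Sigma\lesssim\max_\xi\Big(\sum_jH^2(p_\xi,p_{\xi^j})+\mathbb E_\xi\sum_j\Gamma_j\Big),
$$
where $\Gamma_j$ compares the conditional label laws under $\xi$ and $\xi^j$. For any observation, at most two of the $\Gamma_j$ are nonzero. Below, $c>0$ is a sufficiently small constant.

### D.1 Smooth Densities

Let $\chi$ be a nonzero smooth function with mean zero, supported inside the unit cube of the relevant dimension. Fix $c_0>0$ small in terms of $R$, $\beta$ and $d$, and then choose $c$.

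**Level Sets.** Let $p_0\propto\exp(c_0(3x_1-|x|^2))$ and
$$
1/h=\big\lceil\min\{n^{1/(\beta+d)},(n/\tau)^{1/(2\beta+d)}\}\big\rceil.
$$
On each of the $M=h^{-d}$ grid cubes, with corner $v_j$, put $f_j(x)=ch^\beta\chi((x-v_j)/h)$. Then $\log p_\xi-\log p_0$ has Hölder norm $O(c)$, so $p_\xi\in\mathcal H_\beta$. For $\beta=2$, the Hessian of $\log p_\xi$ stays negative definite, so $p_\xi\in\mathcal L$.

Since $\partial_1\log p_\xi\ge c_0/2$, the variable $\log p_\xi(X)$ has a bounded density. So does its difference with $\log p_\xi(Y)$, or with any independent threshold. By (1) and (2),
$$
\Sigma\lesssim c\min\{h^\beta,h^{2\beta}/\tau\}\le cM/n.
$$
Under either feedback, the risk is $\gtrsim h^\beta\asymp\varepsilon_n^{\rm lev}$.

**Calibration.** Let $p_0\propto\exp(c_0(3x_1-x_1^2))$ and
$$
M=1/h=\big\lfloor\min\{n^{1/(2\beta+1)},\tau^{-1/2}\}\big\rfloor,\qquad A=c(nh)^{-1/2}\le ch^\beta.
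$$
Put $f_j(x)=A\chi(x_1/h-j+1)$. As above, all $p_\xi$ belong to the class. Their logarithms depend only on $x_1$ and have slope at least $c_0/2$. The slopes of neighbors differ by $O(A/h)$.

If $\tau=0$, then $\Gamma_j=0$. Otherwise, with $z=|X_1-Y_1|$, Lemma 8(c) gives
$$
\mathbb E_\xi\sum_j\Gamma_j\lesssim\int_0^\infty\Big(\frac{Az}{h\tau}\Big)^2e^{-c_0z/(2\tau)}\,dz\lesssim\frac{A^2\tau}{h^2}\le A^2.
$$
Hence $\Sigma\lesssim A^2=c^2M/n$, and the risk under preferences is $\gtrsim A\asymp\varepsilon_n^{\rm cal}$.

### D.2 Arbitrary Classes

Given a probability measure $P_0$ and a bounded function $a_0$, take $e^{-a_0}P_0$ as the base measure. Let $E_1,\dots,E_M$ be disjoint sets of equal $P_0$-mass and total mass $m$. Let $\chi_j$ equal $+1$ on one half of $E_j$, $-1$ on the other half, and $0$ elsewhere. For $t\le1/20$, set
$$
p_\xi=e^{a_0}\Big(1+t\sum_j\xi_j\chi_j\Big).
$$
Then $|\log p_\xi-a_0|\le2t$, and the samples contribute $O(mt^2)$ to $\Sigma$. When (T4) applies, the risk is at least $mt/2$. Each class below has range $L$ and at most $e^D$ elements.

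**A Light Band.** Let $P_0$ put mass $m$ uniformly on $[0,1]^2$ and mass $1-m$ on an extra point $\star$. Set $a_0(x)=Lx_1/4$ and $a_0(\star)=-L/2$. Take $M=\lfloor D/2\rfloor$ strips covering the square, with each $\chi_j$ depending only on $x_2$.

For pairs inside the square, $\Delta\log p_\xi$ has sub-density $O(m^2/L)$. By (2), these pairs contribute $O(m^2\omega(t)/L)$. Pairs containing $\star$ exactly once have probability at most $2m$ and log-likelihood gap at least $0.4$. For them, $\Gamma_j\lesssim(t/\tau)^2e^{-0.4/\tau}\lesssim t^2$, and $\Gamma_j=0$ if $\tau=0$. Thus
$$
\Sigma\lesssim mt^2+\frac{m^2}L\min\{t,t^2/\tau\}.
$$
Choose $m=\min\{1,\max\{(L^2\kappa)^{1/3},L\tau\}\}\ge\kappa$ and $t=c\sqrt{\kappa/m}$. Then $\Sigma\lesssim c\kappa$, so the risk under preferences is
$$
\gtrsim\sqrt{m\kappa}\asymp\min\big\{\sqrt\kappa,\ L^{1/3}\kappa^{2/3}+\sqrt{L\tau\kappa}\big\}.\tag{18}
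$$

For qualities, take $m=1$. For every threshold law, (2) gives $\Sigma\lesssim t^2+\omega(t)/L$. The choice $t=c\min\{\sqrt\kappa,\max\{L\kappa,\sqrt{L\tau\kappa}\}\}$ proves the lower bound for qualities.

**A Staircase.** Let
$$
M=\Big\lfloor\min\Big\{D,\ (L^2n)^{1/3},\ \frac L{16\tau\log(e/\tau)}\Big\}\Big\rfloor.
$$
If $M=0$, then $\tau\gtrsim1$, and (18) already gives $\sqrt\kappa$. Otherwise let $P_0$ be uniform on $\{1,\dots,2M\}$, with $E_j=\{2j-1,2j\}$. Set $a_0(i)=ig$, where $g=L/(4M)$, and $t=c\sqrt{M/n}\le4cg$.

Distinct points have log-likelihood gap at least $g/2\ge2\tau\log(e/\tau)$, with a sign that does not depend on $\xi$. Lemma 8(c) gives $\Gamma_j\lesssim t^2$, so $\Sigma\lesssim c^2M/n$. The risk under preferences is therefore
$$
\gtrsim\sqrt{M/n}\asymp\min\Big\{\sqrt\kappa,\ (L/n)^{1/3},\ \sqrt{\frac L{n\tau\log(e/\tau)}}\Big\}.
$$
Together with (18), this proves the lower bound for preferences.

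**A Constant Threshold.** Let $P_0$ be uniform on two copies of $[0,1]$, with $a_0=0$ on one and $a_0=1/2$ on the other. Let $\mathcal F$ be the union of two hypercubes, each perturbing one copy, with $M=\lfloor D/2\rfloor$ and $t=c\sqrt\kappa$. Any constant threshold is at distance at least $1/4$ from one of the two values of $a_0$. On the corresponding hypercube, Lemma 8(c) gives $\Gamma_j\lesssim t^2$. Hence $\Sigma\lesssim c^2\kappa$, and the risk is $\gtrsim\sqrt\kappa$. The matching upper bound is (T1). This completes the proof of Theorem 7. ∎
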